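# Approximating ETIC and Sinkhorn Divergences to Relative Error at Fixed Diameter and Regularization: Near-Linear Time for the Euclidean Cost, Quadratic Hardness under SETH for Its Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy-regularized optimal transport independence criterion (ETIC) serves as an alignment loss in partial domain adaptation. Its standard computation takes cubic time per iteration, or quadratic time when one variable is a binary domain label. Faster approximations have additive errors, which say little once training has made the loss small. We study relative error instead. For the Euclidean cost and $n$ weighted points in $\mathbb R^d$, we give a randomized algorithm that computes ETIC and the Sinkhorn divergence within a factor $1\pm\eta$. It uses $e^{O(1+R)}nd\,\eta^{-2}$ real-arithmetic operations, where $R$ bounds the ratio of cost to regularization, up to factors polylogarithmic in $n$, $1/\eta$ and the inverse separation of the points. Energy distance and distance covariance obey the same bound without the factor involving $R$. The squared Euclidean cost behaves differently. Under the randomized strong exponential time hypothesis (SETH), even a constant-factor approximation needs essentially quadratic time, already for bounded $R$ and a binary label.

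**Index Terms.** Partial domain adaptation, importance sampling, Sinkhorn divergence, independence criterion, fine-grained complexity.

## I. Introduction

Partial domain adaptation transfers a classifier to a target domain that contains only some of the source classes. The IS²C method of Guo et al. [1] resamples the source to correct the class proportions. Within each class, it also penalizes dependence between the features and the domain label. The penalty is ETIC [2], the Sinkhorn divergence [3] between a joint law and the product of its marginals.

This penalty is expensive. On $n$ points, the Tensor Sinkhorn algorithm [2] takes $O(n^3)$ operations per iteration. Guo et al. lower this to $O(n^2)$ for a binary label. To keep the estimate accurate, they train on full batches or on the largest batch their hardware allows. This raises the question of whether an accurate value requires looking at all pairs.

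The right notion of accuracy is relative. ETIC is a difference of three transport costs, and training pushes that difference toward zero. For fixed $n$ it can be arbitrarily small, so any fixed additive tolerance can become uninformative.

We show that the answer depends on a modelling choice. Guo et al. use the Euclidean distance as the cost, whereas [2] mainly uses its square. The paper makes three contributions.

1. For the Euclidean cost and a bounded ratio of cost to regularization, we approximate ETIC and the Sinkhorn divergence to relative error in time near-linear in the input size $nd$. The separation of the points enters only through logarithms. No distributional assumption is made, and both variables in ETIC may be multivariate.
2. For the squared Euclidean cost, we prove under SETH that the exponent $2$ cannot be lowered, even for a constant-factor approximation with bounded data and a binary label.
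3. We obtain near-linear relative approximations of energy distance, distance covariance, and the Laplace-kernel versions of maximum mean discrepancy (MMD) and the Hilbert–Schmidt independence criterion (HSIC). These have no exponential dependence on the diameter.

Section II discusses earlier work. Section III states the results, Section IV builds the algorithm, and Section V concludes. Deferred proofs are in the Supplementary Material at the end.

## II. Related Work

Sinkhorn's algorithm [4] reads the whole cost matrix. Nyström approximation [5] avoids this, with bounds exponential in the ambient or intrinsic dimension. Positive random features [6] give additive guarantees. For ETIC, $p$ such features cost $O(pn^2)$ per iteration and give an error of order $p^{-1/2}$, up to a logarithm [2]. The coresets of [7] have size $\omega(\log^dn)$ and take at least quadratic time to build. Unregularized Euclidean transport can be approximated to relative error $\eta$ in time $n^{2-\Omega(\eta^2)}$ [8].

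Distance covariance [9] can be computed exactly in $O(n\log n)$ time for scalar variables [10]. Random features [11] and other devices yield subquadratic kernel tests [12]–[14], whose guarantees concern power. Sums of positive kernel entries admit fast relative approximation [15], but our sums have mixed signs. Tensor sketches handle polynomial kernels, and the Gaussian kernel on bounded data [16]. To our knowledge, no subquadratic relative approximation in high dimension was known for the Sinkhorn divergence, ETIC or the energy distance. Kernel problems are known to be hard at very high precision [17], whereas our lower bound holds for constant factors.

We borrow several tools.

- Random hierarchical partitions are standard in transport [18], [19]. Ours combine Gaussian projections [20] with random binning [11].
- The lower bound obtained by dropping the last term in Proposition 1(a) is known [3], [21].
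- Our debiasing step is a higher-order version of randomized and antithetic multilevel Monte Carlo [22]–[24].
- Lemma 2 follows Levin's work investment strategy [25].
- Contraction and smoothness of the Sinkhorn map are known [26], [27]. We prove the quantitative forms we need.

The new steps are Proposition 2, its combination with unbiased Sinkhorn responses, and the reduction behind Theorem 2.

## III. Relative-Error ETIC: Theoretical Analysis

### A. Setting

Points are written $w=(x,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and $d=d_1+d_2$. For a cost $c$, put

$$\mathrm{OT}_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$

$$S=\mathrm{OT}_\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\epsilon(\nu,\nu).$$

The probability measure $\mu$ is given as a list of at most $n$ weighted points. There are two kinds of input.

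- In a *two-sample input*, $\nu$ is another such list.
- In an *independence input*, $\nu=\mu_X\otimes\mu_Z$, which may have $n^2$ atoms. Then $S$ is ETIC.

This is the criterion as defined in [1], [2]. The numerical formula in [1] omits the KL term, and we do not treat that variant.

Let $\mathcal X$ and $\mathcal Z$ be the sets of $x$- and $z$-values that occur, and let $\Omega=\mathcal X\times\mathcal Z$. The *Euclidean cost* is

$$c(w,w')=|x-x'|+|z-z'|.$$

Weights on its two terms can be absorbed into the coordinates. Taking $z$ constant gives the usual Sinkhorn divergence with distance cost.

Write $k=e^{-c/\epsilon}$, let $K$ be its matrix on $\Omega$, and put $\sigma=\mu-\nu$. For a signed measure $\xi$, we write $\xi(h)=\int h\,d\xi$ and $\|\xi\|_k^2=\xi^\top K\xi$. In upper bounds, real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost. Constants in $O(\cdot)$ are absolute.

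### B. Main Results

**Theorem 1.** Let $c$ be the Euclidean cost. Suppose we are given $R\ge0$ and $\zeta\in(0,1]$ such that $c\le\epsilon R$ on $\Omega^2$, and such that distinct points of $\mathcal X$, and of $\mathcal Z$, are at least $\epsilon\zeta$ apart. Let $\eta\in(0,1)$ and $L=\ln(4n/(\zeta\eta))$. For either kind of input, Algorithm 1 returns $\hat S$ with

$$\mathbb P\big(|\hat S-S|\le\eta S\big)\ge\tfrac23$$

in time $e^{O(1+R)}\,nd\,\eta^{-2}L^{O(1)}$.

The factor $nd$ is unavoidable. A relative approximation decides whether $\mu=\nu$, and one altered coordinate can change that answer. The weights do not enter the running time. The factor involving $R$ is $n^{o(1)}$ when $R=o(\log n)$. Taking a median of independent runs makes the failure probability exponentially small.

**Theorem 2.** Assume the randomized SETH. Let $c(w,w')=\frac12|w-w'|^2$ and $\epsilon=1$, and fix $A\ge1$ and $\kappa>0$. Consider two-sample inputs in the ball of radius $2$, with $b$-bit coordinates and weights. No randomized algorithm running in time $n^{2-\kappa}\mathrm{poly}(d,b)$ returns a number in $[S/A,AS]$ with probability $2/3$ on all of them. The same holds for independence inputs with $z\in\{0,1\}$.

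The method of Theorem 1 gives two further results. The second applies to the squared cost, with an additive error term.

**Theorem 3.** Each of the following estimates succeeds with probability at least $2/3$.

(a) In the setting of Theorem 1, $\|\sigma\|_k^2$ (squared MMD or HSIC) can be approximated to relative error $\eta$ in time $nd\,\eta^{-2}L^{O(1)}$, for every $R$. The same bound holds for the energy distance $-\iint|x-x'|\,d\sigma\,d\sigma$ of a two-sample input, and for the squared distance covariance $\iint|x-x'||z-z'|\,d\sigma\,d\sigma$ of an independence input. For these two, $\zeta$ is a lower bound on the ratio of each nonzero distance to the diameter, in $\mathcal X$ and in $\mathcal Z$.

(b) Let $c$ be any cost with $0\le c\le\epsilon R$ on $\Omega^2$ and $k(w,w')=\mathbb E\,\varphi(w)\varphi(w')$ for a random function with $|\varphi|\le\sqrt2$. Suppose that drawing $\varphi$, and evaluating $\varphi$ or $c$, takes time $O(d)$. The squared Euclidean cost has such features [11]. For $N\ge1$, the error bound $|\hat S-S|\le\sqrt{\epsilon S/N}+\epsilon/N$ can be attained in time $O(nd)+e^{O(1+R)}Nd\log^{O(1)}(4nN)$.

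### C. ETIC as a Sum of Squares

From now on we rescale so that $\epsilon=1$. The letter $C$ denotes quantities of the form $e^{O(1+R)}$ and may change from line to line.

The optimal plan is $\pi=(k/U)\,\mu\otimes\nu$, where $U=u\otimes v$ and the positive scalings satisfy $u=K(\nu/v)$ and $v=K(\mu/u)$. Each probability measure $\rho$ also has a symmetric scaling $u_\rho=K(\rho/u_\rho)$. Define

$$\tau=\frac\mu{u_\mu}-\frac\nu{u_\nu},\qquad y=\frac U{u_\mu\otimes u_\nu},\qquad \psi(y)=\operatorname{sgn}(y-1)\sqrt{y-1-\ln y}.$$

**Proposition 1.** Let $k$ be symmetric and positive semidefinite, with $e^{-R}\le k\le1$. Then:

(a) $S=\frac12\|\tau\|_k^2+\int\psi(y)^2\,d\pi$.

(b) $C^{-1}\|\sigma/u_\mu\|_k^2\le S\le C\|\sigma/u_\mu\|_k^2$, and likewise with $u_\nu$.

(c) For the Euclidean cost, $\|\sigma\|_k^2\le18S$.

Part (a) removes the cancellation among the three transport costs. For a real function $\varphi$ and a pair $(w,w')$, put

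$$\Theta(\varphi)=\tau(\varphi)/\sqrt2,\qquad \Theta(w,w')=\big[(k/U)^{1/2}\psi(y)\big](w,w').$$

Whenever $\mathbb E\,\varphi(w)\varphi(w')=k(w,w')$, part (a) reads

$$S=\mathbb E_\varphi\,\Theta(\varphi)^2+\mathbb E_{(w,w')\sim\mu\otimes\nu}\,\Theta(w,w')^2. \tag{1}$$

## IV. Relative-Error ETIC: The Algorithm

### A. Importance Sampling of Dipoles

Nearby masses of opposite sign almost cancel in $\sigma$, and sampling them separately destroys this cancellation. We sample differences instead. Let $J=\lceil\log_2(1/\zeta)\rceil$.

**Definition 1 (Dipoles).** A *dipole* on $\mathcal X$ is either a point mass $\delta_a$, or a measure $2^{j/2}(\delta_a-\delta_b)$ with $1\le j\le J$ and $|a-b|\le2^{1-j}$. Dipoles on $\mathcal Z$ are defined in the same way. A *product dipole* is $D=\pm D_1\otimes D_2$, where $D_1$ and $D_2$ are dipoles on $\mathcal X$ and $\mathcal Z$. For $h:\Omega\to\mathbb C$, put

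$$\|h\|_D=\max\Big\{\|h\|_\infty,\ \max_z|D_1(h(\cdot,z))|,\ \max_x|D_2(h(x,\cdot))|,\ |D(h)|\Big\}.$$

For the Euclidean cost, both factors of $k$ are $1$-Lipschitz. Hence

$$\|k(\cdot,w')\|_D\le4\quad\text{for all }w'. \tag{2}$$

**Proposition 2.** In the setting of Theorem 1, we can compute in time $ndL^{O(1)}$ a number $B\ge0$ and a sampler that takes time $L^{O(1)}$ per draw. With probability at least $0.9$, the sampler outputs product dipoles $D$, and

$$\sigma=B\,\mathbb E[D],\qquad B^2\le nL^{O(1)}\|\sigma\|_k^2.$$

This is the source of the relative guarantee. The noise of one draw will be of order $B$, and Proposition 1(c) gives $B^2\le nL^{O(1)}S$, however small $S$ is.

We also need features that are moderate on every dipole.

**Lemma 1.** For the Euclidean cost there is a random real function $\varphi$, drawn and evaluated in time $O(d)$, such that $\mathbb E\,\varphi(w)\varphi(w')=k(w,w')$ and

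$$\mathbb E\exp\Big(\max_D\|\varphi\|_D^2\big/\big(512(J+1)^2\big)\Big)\le5n^2.$$

### B. Unbiased Responses from Small Problems

The quantity $\Theta$ depends on the scalings of the full problem. It can nevertheless be estimated without bias from subproblems of constant expected size.

**Proposition 3.** Let $k$ be as in Proposition 1, and let $\sigma=B\,\mathbb E[D]$ for a random product dipole satisfying (2). Given $\omega=\varphi$ or $\omega=(w,w')$, we can generate $Y$ with $\mathbb EY=\Theta(\omega)$ and, respectively,

$$\mathbb EY^2\le CB^2\,\mathbb E_D\|\varphi\|_D^2\qquad\text{or}\qquad\mathbb EY^2\le CB^2.$$

This uses one draw of $D$. In expectation, it also uses $O(1)$ draws from $\mu$ and $\nu$, $O(1)$ evaluations of $k$ and $\varphi$, and $C\log(2+\|D\|_1)$ other operations.

### C. Averaging the Squares

A mean in (1) may come from rare large values of $\Theta$ or from frequent small ones. We therefore examine many values of $\omega$ coarsely and a few precisely.

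**Lemma 2.** Suppose we can draw $\omega$ and, given $\omega$, independent copies of $Y$ with mean $\Theta(\omega)$ and second moment $s(\omega)$. Let $N\ge8$ be a power of two, and let $V$ be a known number with $\mathbb E\,e^{s(\omega)/V}\le N^2$. With $O(N\log^2N)$ draws, we can estimate $M=\mathbb E\,\Theta(\omega)^2$ so that, with probability at least $0.95$,

$$|\hat M-M|=O\Big(\sqrt{MV\log N/N}+V\log N/N\Big).$$

### D. The Overall Procedure

> **Algorithm 1.** Relative approximation by dipole importance sampling
>
> 1. Compute $B$ and the sampler of Proposition 2. If $B=0$, return $0$.
> 2. Set $V=CB^2L^2$, and choose a power of two $N=Cn\eta^{-2}L^{O(1)}$.
> 3. Estimate the first mean in (1) by Lemma 2, with $\varphi$ from Lemma 1 and $Y$ from Proposition 3.
> 4. Estimate the second mean in the same way, with $(w,w')\sim\mu\otimes\nu$.
> 5. Return the sum.

*Proof of Theorem 1.* Assume that Proposition 2 succeeds. If $B=0$, then $\sigma=0$ and $S=0$. Otherwise, Lemma 1 and Proposition 3 give the hypothesis of Lemma 2 for both means once $N\ge8n$. Propositions 2 and 1(c) give

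$$V\le CnL^{O(1)}S.$$

Both means are at most $S$. The total error is therefore $O(\sqrt r+r)\,S$, where $r=CnL^{O(1)}\log N/N$. Our choice of $N$, which does not depend on $S$, makes this at most $\eta S$.

Since $\|D\|_1\le2^{J+2}$, each draw takes expected time $CdL^{O(1)}$. This gives the stated bound in expectation, and we abort after $20$ times that bound. The total failure probability is at most $0.1+2(0.05)+0.05<1/3$. ∎

### E. The Alignment Loss

The alignment loss of [1] is a nonnegative combination of class-wise ETIC values. Run Algorithm 1 on each class and take medians over $O(\log 2n)$ repetitions. This approximates the whole loss to relative error $\eta$ within the bound of Theorem 1, where $n$ is now the total sample size. With the parameters of [1], a class has

$$R=\sqrt2+\frac{\text{feature diameter}}{4\cdot\text{median feature distance}}.$$

The exponential factor is thus constant whenever the diameter is comparable to the median distance.

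## V. Conclusion

When cost and regularization are comparable, ETIC with the Euclidean cost can be approximated to relative error in near-linear time. Under SETH this fails for the squared cost. Our algorithm computes values rather than gradients, and we have not optimized its logarithmic factors or tested it numerically. Relative approximation of the gradient and the best dependence on $R$ remain open.

## Supplementary Material

### A. Preliminaries

*Laplace matrices.* On a $\zeta$-separated set of at most $2n$ points, let $K_\lambda=(e^{-\lambda|x-x'|})$. Writing a Cauchy variable as a ratio of normal variables gives

$$\lambda^{-1}e^{-\lambda r}=\int_0^\infty e^{-t^2r^2/2}\sqrt{2/\pi}\;t^{-2}e^{-\lambda^2/(2t^2)}\,dt. \tag{3}$$

Gaussian kernels are positive semidefinite, and the weight in (3) decreases in $\lambda$. With $\Lambda=\ln(4n)/\zeta$, we get

$$K_\lambda/\lambda\succeq K_{\lambda'}/\lambda'\succeq0\quad(0<\lambda\le\lambda'),\qquad K_\Lambda\succeq I/2. \tag{4}$$

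The last inequality follows from diagonal dominance.

*The Sinkhorn map.* Let $e^{-R}\le k\le1$, and fix $w_0\in\Omega$. On functions vanishing at $w_0$, use the norm $\operatorname{osc}f=\max|f(w)-f(w')|$. Put

$$\mathcal T(f,\rho)=-\ln K(e^f\rho)+\ln K(e^f\rho)(w_0).$$

For real $f$ and a probability measure $\rho$, we have $|\mathcal T|\le R$. Up to an additive constant, $\partial_f\mathcal T$ is minus a stochastic matrix. Each row of this matrix dominates $e^{-R}e^f\rho/\rho(e^f)$. Hence $\|\partial_f\mathcal T\|\le1-e^{-R}$, also in complex directions.

For probability measures $\rho,\rho'$, the map

$$(f,g)\mapsto\big(\mathcal T(g,\rho'),\ \mathcal T(f,\rho)\big) \tag{5}$$

is therefore a contraction on real pairs. Its fixed point gives the scalings $u=K(e^g\rho')$ and $v=e^{-g}$. When $\rho'=\rho$, we have $f=g$ and $u_\rho=u/\sqrt{u(w_0)}$. All these scalings take values in $[1/C,C]$.

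### B. Proof of Proposition 1

Put $\alpha=\mu/u_\mu$ and $\beta=\nu/u_\nu$. Then $K\alpha=u_\mu$, $K\beta=u_\nu$ and $\|\alpha\|_k=\|\beta\|_k=1$. By Cauchy–Schwarz, $|u_\mu-u_\nu|=|K\tau|\le\|\tau\|_k\le2$.

(a) We have $\mathrm{OT}(\mu,\nu)=-\int\ln U\,d\pi$ and $\mathrm{OT}(\rho,\rho)=-2\rho(\ln u_\rho)$. Thus $S=-\int\ln y\,d\pi$. Moreover,

$$\int y\,d\pi=\alpha^\top K\beta=1-\tfrac12\|\tau\|_k^2. \tag{6}$$

These two identities give (a).

(b) The positive measure $m=\nu/(u_\mu u_\nu)$ has mass at most $C$, and $\sigma/u_\mu=\tau+(K\tau)m$. The $k$-inner product of $\tau$ with $(K\tau)m$ is $m((K\tau)^2)\ge0$. Therefore

$$\|\tau\|_k\le\|\sigma/u_\mu\|_k\le C\|\tau\|_k.$$

It remains to bound the integral in (a) by $C\|\tau\|_k^2$. Normalize $(-\ln u_\mu,-\ln u_\nu)$ to vanish at $w_0$. The map (5) for $(\mu,\nu)$ swaps these two functions, so it moves the pair by at most $C\|\tau\|_k$. By contraction, the pair is within $C\|\tau\|_k$ of the fixed point. Hence $\operatorname{osc}y\le C\|\tau\|_k$, and (6) gives $|y-1|\le C\|\tau\|_k$. Finally, $\psi(y)^2\le C(y-1)^2$. The version with $u_\nu$ follows by symmetry.

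(c) Write $\sigma=u_\mu\tau+(K\tau)\beta$. Since $k$ and $\beta$ are nonnegative, the second term has norm at most $\|\tau\|_k$. Cauchy–Schwarz gives $u_\mu u_\mu^\top\preceq K$. The Schur product theorem, and (4) applied to each factor of $k$, then give

$$K\circ u_\mu u_\mu^\top\preceq K\circ K\preceq4K.$$

Thus $\|\sigma\|_k\le3\|\tau\|_k$, and (a) finishes the proof. ∎

### C. Proof of Proposition 2

*Partitions.* Let $H$ be a sufficiently large constant multiple of $L$. Project $\mathcal X$ onto $H$ independent standard Gaussian vectors and sort each projection. Give every gap between consecutive values an independent exponential clock, with rate equal to the length of the gap. A gap is cut at level $j$ if its clock is at most $2^j$.

Two points share a level-$j$ cell if no projection has a cut gap between them. This defines nested partitions $\mathcal P_0,\dots,\mathcal P_J$, which sorting computes in time $ndL^{O(1)}$. Construct $\mathcal P'_0,\dots,\mathcal P'_J$ on $\mathcal Z$ independently.

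Let $\Gamma=\sum_{h\le H}|\gamma_h|$, where the $\gamma_h$ are independent standard normal variables. The probability that $x$ and $x'$ share a level-$j$ cell is

$$P_j(x,x')=\mathbb E\,e^{-2^j\Gamma|x-x'|}.$$

If $|x-x'|\ge2^{-j}$, this is at most $(\mathbb Ee^{-|\gamma_1|})^H\le0.6^H$. By a union bound, with probability at least $0.95$ every level-$j$ cell in both hierarchies has diameter less than $2^{-j}$, for all $j$. On this event the level-$J$ cells are singletons.

By (4), $K_\lambda\preceq\lambda K_1$ for $\lambda\ge1$. For every $\lambda$, we also have $K_\lambda\preceq2nI\preceq4n\Lambda K_1$. Since $\mathbb P(\Gamma<1)\le0.7^H$,

$$P_j\preceq\big(2^jH+4n\Lambda\cdot0.7^H\big)K_1\preceq2^{j+1}HK_1. \tag{7}$$

*Representation.* Choose a point $a_Q$ in each cell $Q$. At level $0$, put $D_Q=\delta_{a_Q}$. At level $j\ge1$, put $D_Q=2^{j/2}(\delta_{a_Q}-\delta_{a_{Q^+}})$, where $Q^+$ is the parent cell. On the event above these are dipoles, and telescoping in each coordinate gives

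$$\sigma=\sum_{j,l=0}^J\ \sum_{Q\in\mathcal P_j,\,Q'\in\mathcal P'_l}2^{-(j+l)/2}\,\sigma(Q\times Q')\,D_Q\otimes D_{Q'}.$$

Let $B$ be the sum of the absolute values of these coefficients. Sample a term with probability proportional to the absolute value of its coefficient, and attach its sign. Then $\sigma=B\,\mathbb E[D]$.

*Size of $B$.* Fix $j$ and $l$. The numbers $\sigma(Q\times Q')$ sum to zero, and at most $n$ of them are positive. Their absolute sum $A_{jl}$ therefore satisfies $A_{jl}^2\le4n\sum\sigma(Q\times Q')^2$. By (7),

$$\mathbb EA_{jl}^2\le4n\,\sigma^\top(P_j\otimes P'_l)\sigma\le16nH^2\,2^{j+l}\|\sigma\|_k^2.$$

Minkowski's inequality gives $\mathbb EB^2\le16nH^2(J+1)^4\|\sigma\|_k^2$. By Markov's inequality, the claimed bound on $B$ holds with probability at least $0.95$.

*Sampling.* For a two-sample input, each pair $(j,l)$ has at most $2n$ nonzero coefficients, and we list them.

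For an independence input, list the at most $n$ rectangles charged by $\mu$. On every other rectangle, $|\sigma(Q\times Q')|=\mu_X(Q)\mu_Z(Q')$. Order the cells $Q'$. The unlisted rectangles then form intervals within the rows $Q$, with at most $2n$ intervals in total. Prefix sums of $\mu_Z(Q')$ give the weight of each interval, and binary search samples within it. ∎

### D. Proof of Lemma 1

Put $m(t)=\min(1+t,2^J)$ and $J'=1+J\ln2$. Consider two probability densities on $(0,\infty)$:

$$p(t)=\sqrt{2/\pi}\,t^{-2}e^{-1/(2t^2)},\qquad q(t)=\frac{m(t)}{J'(1+t)^2}.$$

Since $(1+t)^2p(t)\le2$, we have $p/q\le2J'/m$. Draw $t\sim q$ by inversion, draw a standard Gaussian vector $\gamma$, and set

$$\chi(x)=\sqrt{p(t)/q(t)}\;e^{it\langle\gamma,x\rangle}.$$

By (3), $\mathbb E\,\chi(x)\overline{\chi(x')}=e^{-|x-x'|}$. Construct $\chi'$ on $\mathcal Z$ independently. With a uniform phase $\vartheta$, the function $\varphi=\sqrt2\operatorname{Re}(e^{i\vartheta}\chi\otimes\chi')$ has covariance $k$.

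Let $G$ be the larger of $1$ and $\max_{a\ne b}|\langle\gamma,a-b\rangle|/|a-b|$, where $a,b\in\mathcal X$. Define $G'$ likewise. We have $|\chi|^2\le2J'$. For a dipole $D_1$ of level $j\ge1$,

$$|D_1(\chi)|^2\le2^j\,\frac{2J'}{m(t)}\cdot4\min(1,tG2^{-j})\le8J'G.$$

Hence $\|\varphi\|_D^2\le128J'^2GG'$ for every $D$. Each of $\mathcal X$ and $\mathcal Z$ has at most $2n^2$ unordered pairs, so $\mathbb Ee^{G^2/4}\le e^{1/4}+2\sqrt2\,n^2\le5n^2$, and likewise for $G'$. The inequality $2GG'\le G^2+G'^2$ and Cauchy–Schwarz give $\mathbb Ee^{GG'/4}\le5n^2$. ∎

### E. Proof of Proposition 3

We first prove a general debiasing lemma. Derivatives with respect to a measure are bounded in the $\ell^1$ norm.

**Lemma 3.** Let $F$ be a function of a probability measure on a finite set. Suppose $F$ and its first four derivatives are bounded by $1$. Let $P_m$ be the empirical measure of $m$ draws from $P$. Suppose a value $\tilde F_m$ within $m^{-2}$ of $F(P_m)$ can be computed from these draws at cost $am^2\log(2m)$. Then $F(P)$ has an unbiased estimator with second moment $O(1)$ and expected cost $O(a)$.

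*Proof.* We claim the following for $s=0,1,2,3$. If $G$ and its first $s+1$ derivatives are $O(1)$, and its derivatives of orders $0,\dots,s-1$ vanish at $P$, then

$$\mathbb E\,G(P_m)^2=O(m^{-s}). \tag{8}$$

The case $s=0$ is trivial, and we use induction. Obtain $P'_m$ and $P''_m$ by replacing the first draw $X$ with independent copies $X'$ and $X''$. Then

$$G(P_m)-G(P'_m)=m^{-1}\,\partial G(P''_m)[\delta_X-\delta_{X'}]+O(m^{-2}).$$

The measure $P''_m$ is independent of $(X,X')$, so case $s-1$ applies to the derivative. The Efron–Stein inequality gives $\operatorname{Var}G(P_m)=O(m^{-s}+m^{-3})$.

For the mean, put $P^t=P+t(P_m-P)$. Since $G(P)=0$, exchangeability gives

$$\mathbb E\,G(P_m)=\int_0^1\mathbb E\,\partial G(P^t)[\delta_X-P]\,dt.$$

The integrand vanishes if $P_m$ is replaced by $P'_m$. It therefore equals $t/m$ times the expectation of $\partial^2G[\delta_X-\delta_{X'},\delta_X-P]$ at an intermediate point. This is $O(1/m)$, which suffices for $s\le2$. For $s=3$, move the intermediate point to $P+t(P''_m-P)$, at a total cost of $O(m^{-2})$. Case $s=1$ then bounds the mean by $O(m^{-3/2})$. This proves (8).

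Now draw four independent blocks of size $m$. Let $A_4$ be $\tilde F$ on their union, $A_2$ its average over the six unions of two blocks, and $A_1$ its average over single blocks. Put

$$\Delta_m=A_4-\tfrac32A_2+\tfrac12A_1.$$

With exact evaluations, this combination annihilates affine functions of the measure. It also annihilates quadratic forms. Indeed, the average diagonal term has weight $\frac14-\frac34+\frac12=0$, and the average off-diagonal term has weight $\frac34-\frac34=0$. Applying (8) to the remainder after the quadratic Taylor polynomial of $F$ gives $\mathbb E\Delta_m^2=O(m^{-3})$.

Let $b_m=\mathbb E\tilde F_{2m}-\frac12\mathbb E\tilde F_m$. Then $\mathbb E\Delta_m=b_{2m}-b_m$, and $b_m\to F(P)/2$. Draw an integer $I\ge0$ with probabilities $p_i\propto2^{-5i/2}$, and return

$$2\tilde F_2-\tilde F_1+2\Delta_{2^I}/p_I.$$

The mean telescopes to $F(P)$. The second moment is $O(\sum_i2^{-3i}/p_i)=O(1)$, and the expected cost is $O(a\sum_ip_i4^i(i+1))=O(a)$. ∎

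We now verify the hypotheses of Lemma 3 for the response to one dipole.

*Step 1: products and reciprocals.* For $D_1=2^{j/2}(\delta_a-\delta_b)$,

$$D_1(hh')=D_1(h)h'(a)+h(b)D_1(h'),\qquad D_1(1/h)=-\frac{D_1(h)}{h(a)h(b)}.$$

Apply these rules in both coordinates; point masses are immediate. This gives $\|hh'\|_D\le4\|h\|_D\|h'\|_D$. It also gives $\|1/h\|_D\le3A^5$ whenever $\|h\|_D\le A$ and $|h|\ge1/A$.

*Step 2: holomorphic dependence.* Fix probability measures $(\rho_0,\rho'_0)$, and let $(f_0,g_0)$ be the fixed point of (5). For complex $(f,\rho)$ within $1/C$ of $(f_0,\rho_0)$, the ratio $K(e^f\rho)/K(e^{f_0}\rho_0)$ is within $1/2$ of $1$. So $\mathcal T$ is holomorphic and bounded by $C$ there. By Cauchy's estimates, its first two derivatives are at most $C$ on a ball of half the radius. The same holds near $(g_0,\rho'_0)$.

Consequently, $\|\partial_f\mathcal T\|\le1-e^{-R}/2$ on balls of some radius $r_1=1/C$. For $(\rho,\rho')$ within a smaller radius $r_2=1/C$ of $(\rho_0,\rho'_0)$, the map (5) sends the $r_1$-ball around $(f_0,g_0)$ into itself and contracts it. Its fixed point is a uniform limit of holomorphic iterates, and is therefore holomorphic. At probability measures it agrees with the real fixed point. After shrinking $r_2$, all scalings stay within relative distance $1/100$ of their values at the centre.

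*Step 3: the response to a dipole.* Differentiate the fixed-point equation in $\rho$ in the direction $D$. The result is a contracting linear system. Up to an additive constant, its source term is

$$-K(e^fD)/K(e^f\rho),\qquad\text{where }K(e^fD)(w')=D\big(k(\cdot,w')e^f\big).$$

Here $e^f=u(w_0)/u$ and $u=K(e^g\rho')$. By (2), $\|u\|_D\le C$, and also $|u|\ge1/C$. Step 1 therefore bounds the source term by $C$. The same argument applies to $\rho'$. Thus all scalings have directional derivatives at most $C$ throughout the complex ball, even though $\|D\|_1$ may be large. Similarly, $\|1/u_\rho\|_D\le C$.

Let $G(\rho,\rho')$ be $\Theta(\omega)$ computed with $(\rho,\rho')$ in place of $(\mu,\nu)$. The formula

$$\psi(y)=(y-1)\Big(\int_0^1\frac{1-t}{(1+t(y-1))^2}\,dt\Big)^{1/2}$$

extends $\psi$ holomorphically to $|\arg y|<\pi/4$. It also bounds $\psi$ and $\psi'$ by $C$ on the range that occurs. So $F=\partial_\rho G[D]$ is holomorphic on the ball.

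For $\omega=(w,w')$, the chain rule gives $|F|\le C$. For $\omega=\varphi$,

$$\sqrt2\,F=D(\varphi/u_\rho)-\rho\big(\varphi\,u_\rho^{-2}\,\partial_\rho u_\rho[D]\big),$$

so $|F|\le C\|\varphi\|_D$. Cauchy's estimates give bounds of the same form for the first four derivatives of $F$ at every pair of probability measures.

*Step 4: the estimator.* Suppose $\rho$ and $\rho'$ are empirical measures of $m$ draws. The equations then close on $O(m)$ points: the draws, $w_0$, the support of $D$, and $w,w'$ if present. Run (5), and then its linearization, for $i$ steps each. Both contract, and the coefficients of the linearization are $C(1+\|D\|_1)$-Lipschitz in $(f,g)$. Relative to the bound on $F$, the error is at most $C(1+\|D\|_1)e^{-i/C}$. So $i=C\log(2m(1+\|D\|_1))$ suffices, and each step costs $O(m^2)$.

View $(\rho,\rho')$ as the marginals of one measure on $\Omega^2$. Lemma 3 then gives an unbiased estimator of $F(\rho,\rho')$. Since $G(\nu,\nu)=0$ and $\sigma=B\,\mathbb E[D]$,

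$$\Theta(\omega)=B\int_0^1\mathbb E_D\,\partial_\rho G\big(t\mu+(1-t)\nu,\ \nu\big)[D]\,dt.$$

Draw $D$ and a uniform $t$, apply that estimator, and multiply by $B$. ∎

### F. Proof of Lemma 2

First suppose that $s(\omega)\le1$ for all $\omega$, and write $N=2^I$. For $l=0,\dots,I$, form a pilot estimate of $\Theta(\omega)$ as the median of $O(\log N)$ averages, each of $2^{l+4}$ draws. Except with probability $N^{-3}$, every pilot is within $2^{-l/2}/2$ of $\Theta(\omega)$.

Let $\ell$ be the first $l$ whose pilot has modulus at least $2^{-l/2}$, and put $\ell=\infty$ if there is none. When the pilots are accurate,

$$\ell=l\ \Rightarrow\ 2^{-l}/4\le\Theta^2\le5\cdot2^{-l},\qquad\quad \ell=\infty\ \Rightarrow\ \Theta^2\le3/N.$$

Let $W_l=\mathbf 1\{\ell=l\}\,\bar Y\bar Y'$, where $\bar Y$ and $\bar Y'$ are independent averages of $2^l$ fresh draws. Only pilots $0,\dots,l$ are needed, so $W_l$ costs $O(2^l\log N)$ draws. Its mean is $M_l=\mathbb E[\Theta^2\mathbf 1\{\ell=l\}]$, and

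$$\mathbb EW_l^2\le\mathbb E\big[\mathbf 1\{\ell=l\}(\Theta^2+2^{-l})^2\big]\le30\cdot2^{-l}M_l+4N^{-3}.$$

Average $N2^{-l}$ independent copies of $W_l$, each with a new $\omega$, and sum over $l$. The result has bias at most $3/N+N^{-3}$ and variance at most $30M/N+8N^{-3}$. By Chebyshev's inequality, its error is $O(\sqrt{M/N}+1/N)$ with probability at least $0.99$.

In general, call $\omega$ bad if $s(\omega)>6V\ln N$. By the exponential moment bound, bad values have probability at most $N^{-4}$ and contribute at most $6VN^{-4}\ln N$ to $M$. The procedure draws fewer than $2N$ values of $\omega$. Except with probability $2N^{-3}$, it therefore behaves as if $Y=0$ on bad values. Apply the first case to $Y/\sqrt{6V\ln N}$. ∎

### G. Proof of Theorem 3

(a) Apply Lemma 2 with $\omega=\varphi$ from Lemma 1 and $Y=B\,D(\varphi)$. Then $M=\|\sigma\|_k^2$, and we may take $V=512(J+1)^2B^2\le nL^{O(1)}M$. The proof of Theorem 1 now applies with no dependence on $R$.

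For distance covariance, rescale both sets to have diameter at most $1$. Since both marginals of $\sigma$ vanish,

$$\lambda^{-2}\sigma^\top(K_\lambda\otimes K'_\lambda)\sigma=\iint\frac{1-e^{-\lambda|x-x'|}}\lambda\cdot\frac{1-e^{-\lambda|z-z'|}}\lambda\,d\sigma\,d\sigma.$$

This differs from the squared distance covariance by at most $\lambda\|\sigma\|_1^2\le4n\lambda\|\sigma\|_2^2$. By (4), it is at least $\|\sigma\|_2^2/(4\Lambda^2)$ for $\lambda\le\Lambda$. Taking $\lambda=\eta/(100n\Lambda^2)$ reduces the problem to the kernel case, and changes $L$ only by a constant factor. The energy distance is handled in the same way with a single factor.

(b) Take $B=2$. With equal probabilities, let $D=\delta_W$ with $W\sim\mu$, or $D=-\delta_W$ with $W\sim\nu$. Then $\|h\|_D=\|h\|_\infty$, so (2) holds. Apply Proposition 3 and Lemma 2 to (1), with $V=C$ and with $CN\log(4N)$ in place of $N$. ∎

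### H. Proof of Theorem 2

Under the randomized SETH, no algorithm decides in time $n^{2-\Omega(1)}$ whether $n$ vectors $a_i\in\{0,1\}^d$, with $d=\Theta(\log^2n)$, contain an orthogonal pair [28]. We solve this problem with $\mathrm{poly}(d,\log n)$ calls to the assumed approximation algorithm. In this proof $R=O(1)$, and constants may depend on $A$.

*Step 1: a kernel sum.* For points $x_i$ in the unit ball, let

$$Q=n^{-2}\sum_{i,j}\big(e^{\langle x_i,x_j\rangle}-1\big).$$

The polynomial $P(y)=\sum_{i,j}y^{\langle a_i,a_j\rangle}$ has degree at most $d$, and $P(0)$ counts the orthogonal pairs. For $y=1+l/d^2$ with $0\le l\le d$, the points $x_i=\sqrt{\ln y}\,a_i$ give $P(y)=n^2(Q+1)$. Lagrange extrapolation to $0$ magnifies errors by at most $(d+1)(2d^2)^d$. It therefore suffices to compute $Q$ to within $O(s)$, where $\log(1/s)=O(d\log d+\log n)$.

*Step 2: encoding the sum in a scaling.* On $\mathbb R^d\times\mathbb R$, put

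$$\rho=(\tfrac12-s)\,\delta_{(0,0)}+\tfrac12\,\delta_{(0,1)}+\frac sn\sum_i\delta_{(x_i,0)}.$$

The function $\tilde u(w)=e^{|w|^2/2}u_\rho(w)$ is the symmetric scaling for the kernel $e^{\langle w,w'\rangle}$. Write $\|\cdot\|_*$ for the norm of that kernel, so that $\|\xi/u_\rho\|_k=\|\xi/\tilde u\|_*$. Along the last axis, $\tilde u(0,t)=\alpha+\beta e^t$, where

$$\alpha=\frac{1/2-s}{\alpha+\beta}+\frac sn\sum_i\frac1{\tilde u(x_i,0)},\qquad \beta=\frac1{2(\alpha+e\beta)}.$$

At the data points,

$$\tilde u(x_i,0)=\alpha+\beta+\frac sn\sum_j\frac{e^{\langle x_i,x_j\rangle}-1}{\tilde u(x_j,0)}.$$

The numbers $\alpha$, $\beta$ and $\tilde u(x_i,0)$ lie between positive absolute constants. Substitution gives

$$\alpha=\frac1{2(\alpha+\beta)}-\frac{s^2Q}{(\alpha+\beta)^3}+O(s^3).$$

The ratio $\theta=\alpha/\beta$ lies in a fixed compact interval of $(0,\infty)$. It determines $\beta=(2(\theta+e))^{-1/2}$ and $\alpha=\theta\beta$. It therefore suffices to find $\theta$ to within $s^3$.

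*Step 3: a probe that detects a pole.* Let $q\ge1$ be an integer, $h=1/(q+1)$, and $\Delta f(t)=f(t+h)-f(t)$. Define a signed measure on the points $0,h,\dots,1$ of the last axis by

$$E(f)=\Delta^qf(h)-e^h\Delta^qf(0).$$

It annihilates $1$ and $e^t$, and $\|E\|_1\le2^{q+2}$. On this axis, $\|\cdot\|_*$ is dual to the norm $(\sum_jj!\,|f_j|^2)^{1/2}$ on entire functions $f=\sum_jf_jt^j$. A function of norm $1$ satisfies $|f(t)|\le e^{|t|^2/2}$ for all complex $t$.

Put $g(t)=1/(\theta+e^t)$ and $t_*=\ln\theta+i\pi$. Let $r$ be an absolute constant with $|t-t_*|\le r$ on $[0,1]$. Cauchy's estimate on circles of radius $2r$ gives

$$\|E\|_*=O\big(q!\,h^q(2r)^{-q}\big).$$

To bound $W=\|gE\|_*$ from below, test against

$$f_*(t)=\frac{\theta+e^t}{t-t_*}=\int_0^1e^{(1-p)t_*+pt}\,dp.$$

This function has norm $O(1)$, because $e^{pt}$ has norm $e^{p^2/2}$. Since $gf_*=1/(t-t_*)$, the finite differences are explicit:

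$$|E(gf_*)|=\frac{q!\,h^q}{\prod_{j=0}^q|jh-t_*|}\,\Big|\frac{-t_*}{1-t_*}-e^h\Big|\ \ge\ \frac{\pi\,q!\,h^q}{r^{q+3}}.$$

The inequality uses the imaginary part of the last factor. We conclude that

$$W\ge2^{-O(q)},\qquad \|E\|_*=O(2^{-q}W).$$

For a guess $\vartheta$ in the fixed interval, put $\xi=(\vartheta+e^t)E$. This measure has mass zero, and $\beta\xi/\tilde u=E+(\vartheta-\theta)\,gE$. Hence

$$\beta\,\|\xi/u_\rho\|_k=W\big(|\vartheta-\theta|+O(2^{-q})\big).$$

*Step 4: the queries.* Let $\xi_\pm$ be the positive and negative parts of $\xi$, with common mass $m\le2^{O(q)}$. Put

$$\mu=(1-\lambda m)\rho+\lambda\xi_+,\qquad \nu=(1-\lambda m)\rho+\lambda\xi_-.$$

Step 2 of Part E shows that the symmetric scaling is Lipschitz in the measure. Thus $\|u_\mu-u_\rho\|_\infty=O(\lambda m)$, and $\|\xi/u_\mu-\xi/u_\rho\|_k=O(\lambda m^2)$. This is at most $2^{-q}W$ for some $\lambda=2^{-O(q)}$ that does not depend on $\vartheta$. Proposition 1(b) now gives positive constants $c_1,c_2,c_3$ with

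$$c_1\big(|\vartheta-\theta|-c_22^{-q}\big)\le\frac{\sqrt S}{\lambda W}\le c_3\big(|\vartheta-\theta|+c_22^{-q}\big). \tag{9}$$

The divergence is $O(1)$-Lipschitz in the cost matrix in the maximum norm. It is also $O(1)$-Lipschitz in the weights in $\ell^1$, because the dual potentials are bounded. Since $\lambda W2^{-q}\ge2^{-O(q)}$, rounding the input to $O(q+\log(nd))$ bits preserves (9), with a larger $c_2$.

Suppose $\theta$ is known to lie in an interval of length $\ell$. Query $M$ equally spaced guesses and keep the one with the smallest estimate. The unknown factor $\lambda W$ is common to all guesses. By (9), the chosen guess is therefore within $O(\ell/M+2^{-q})$ of $\theta$.

For a large constant $M$, this halves the interval until its length is $O(2^{-q})$. With $q=O(\log(1/s))$, we find $\theta$ to within $s^3$ after $O(q)$ rounds. Medians of repeated calls make all answers correct with high probability. Every query has $n+O(q)$ points, so the total time is $(n+n^{2-\kappa})\,\mathrm{polylog}\,n$. This contradicts SETH.

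For ETIC, use the joint law $\frac12\mu\otimes\delta_0+\frac12\nu\otimes\delta_1$. It differs from the product of its marginals by $\frac14(\mu-\nu)\otimes(\delta_0-\delta_1)$. The symmetric scaling of that product is a constant multiple of $u_{(\mu+\nu)/2}$. Proposition 1(b), applied with this scaling, gives (9) again. ∎
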